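# Encoding Deterministic Finite-State Automata in the Weight Strength of a Fixed Recurrent Neural Network

Claude

*Autonomous unpublished manuscript*

Abstract. Omlin and Giles encode a deterministic finite-state automaton (DFA) with $n$ states in a second-order network of $n+1$ sigmoidal neurons, with weights in $\{-H,0,+H\}$ and biases $-H/2$. We show that, with the same weight alphabet, the wiring can be fixed in advance and the automaton selected by the single number $H$. Our networks start from a fixed state with entries in $\{0,1/2,1\}$ and run through a warm-up before reading their input. One network of constant size implements *every* DFA over a one-letter alphabet, at one step per symbol. For each larger alphabet and each $\eta>0$, one network implements every DFA when each symbol is held for $O(n^{1+\eta})$ steps. For networks of constant size with polynomially bounded weights, no exponent below 1 is possible. Strings of arbitrary length are classified correctly even if every neuron is disturbed at every step, by an amount exponentially small in $H$. The construction also shows that saturation at high gain, known for stable fixed points of self-exciting discrete-time networks, fails for stable periodic orbits.

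Categories and Subject Descriptors: F.1.1 [**Computation by Abstract Devices**]: Models of Computation

General Terms: Theory

Additional Key Words and Phrases: Automata, high gain, lower bounds, periodic orbits, recurrent neural networks, saturation

## 1. *Introduction*

1.1. MOTIVATION. The encoding algorithm of Omlin and Giles [1996] has two ingredients. A pattern of signs records the transitions of a DFA, and a weight strength $H$ is made large enough to keep every signal close to 0 or 1. The resulting network imitates a network of hard-limiting neurons.

Their paper raises two questions about how far this picture extends. The first concerns size: is there a lower bound on the number of sigmoidal neurons when the weight alphabet and the fan-out are restricted, and can their $O(n)$ upper bound be reduced? The second concerns dynamics. They observe that no general theorem forces stable periodic orbits of discrete-time networks to saturate at high gain, and they present their analysis as a special case of such a theorem.

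The questions are related. If stability forced saturation, a fixed wiring would have only finitely many stable behaviors at large $H$. We construct a wiring whose stable behaviors include every DFA.

1.2. BACKGROUND. For hard-limiting neurons and two input symbols, Alon et al. [1991] proved polynomial upper and lower bounds on network size. Indyk [1995] and Horne and Hush [1996] reduced the upper bound to $O(\sqrt n)$. Šíma [1997] and Carrasco et al. [2000] gave general methods for transferring discrete constructions to sigmoidal neurons. All these encodings use two signal levels. Thus $N$ neurons hold at most $2^N$ states, however slowly the input is presented.

Analog networks of fixed size can do more. Siegelmann and Sontag [1994; 1995] proved universality for saturated-linear neurons and showed how to read a table from the digits of one weight. Koiran and Sontag [1998] used such digit extraction to bound the VC dimension of recurrent networks from below. Kilian and Siegelmann [1996] proved universality for sigmoidal neurons, storing counters in the timing of "alarm clocks." We borrow both digit extraction and storage by timing. These constructions, however, choose their weights freely. In our setting no weight is available to hold a table, and every connection has the same large strength. Moreover, a network whose signals are all saturated remains saturated forever (Proposition 5.8.1). Every analog value must therefore be regenerated from other analog values, by neurons that amplify errors by a factor of order $H$.

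Hirsch [1989] proved a saturation theorem for stable limit cycles in continuous time. In discrete time, Hirsch [1994] proved saturation of stable fixed points for networks whose neurons are all self-exciting or all self-inhibiting. For a stable periodic orbit and a nonsingular weight matrix, the Jacobian determinant forces *some* output to saturate at *some* time; see Tiňo et al. [2001] for rates of approach to saturation. Wang [1991] related a two-neuron network, with its gain as parameter, to a family of unimodal maps. Our way of obtaining stability, by steering an orbit through a critical point, comes from the theory of such maps [Metropolis et al. 1973].

We prove that a fixed wiring over the Omlin–Giles alphabet implements every DFA after a warm-up. It takes one step per symbol for one-letter alphabets (Theorem 5.6.2) and $O(n^{1+\eta})$ steps per symbol in general (Theorem 5.6.3). All its neurons are self-exciting. Nevertheless, for an unbounded set of gains, the one-letter network has stable periodic orbits on which some neuron is close to $1/2$ at every step (Theorem 5.7.2). We then prove a nearly matching lower bound on the time per symbol for polynomially bounded weights (Theorem 5.8.2).

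## 2. *Finite State Automata*

Let $M$ be a DFA with $n$ states, an alphabet of $m$ symbols, and transition function $\delta$. We first move the description of $M$ onto the tape of a device that does not depend on $M$.

*Definition* 2.1. A *rotating automaton* has a finite control with an output bit, a fixed number of pebbles, and a circular read-only tape $\gamma_0,\dots,\gamma_{p-1}$ over a fixed alphabet. All pebbles start on cell 0. Step $u=0,1,\dots$ leads from time $u$ to time $u+1$. During this step the automaton sees an input symbol, the contents of cell $u \bmod p$, and the pebbles on that cell. It changes state and may *pull* any pebbles to that cell, wherever they are. A *sweep* consists of $p$ steps beginning at cell 0.

A tape *encodes $M$ with hold time $\tau$* if the following holds for every string $a_1\cdots a_\ell$, $\ell\ge0$. Whenever $a_j$ is the input at steps $(j-1)\tau+2,\dots,j\tau+1$ for each $j$, the output at time $\ell\tau+1$ is 1 exactly when $M$ accepts the string.

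LEMMA 2.2. *There is a rotating automaton with the following property. Let $M$ have a one-letter alphabet, and let $p\ge n$ be a multiple of the length of the cycle reached from its start state. Then some tape of length $p$ encodes $M$ with hold time 1.*

PROOF. Let $\chi(u)$ indicate whether $M$ accepts the string of length $u$. Then $\chi(u+p)=\chi(u)$ for $u\ge p$. Cell $u$ holds the pair $(\chi(u),\chi(p+u))$, and cell 0 is marked. The automaton copies the first component to its output during the first sweep, and the second component afterward. □

LEMMA 2.3. *For fixed $m,d\ge1$ there is a rotating automaton with the following property. For every $M$ there is $p_1=O(n^{1+1/d})$ such that, for each $p\ge p_1$, some tape of length $p$ encodes $M$ with hold time $O(pn^{1/d})$.*

PROOF. Let $r=\lceil n^{1/d}\rceil$ and $\lambda=d(r-1)$. After adding unreachable states, identify the states with the strings $q_1\cdots q_d$ of digits in $\{0,\dots,r-1\}$. Let $0\cdots0$ be the start state. The *level* of a state is the position of its last nonzero digit, and the start state has level 0.

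The tape lists one record per state in lexicographic order, followed by blanks. The record of $q$ begins with a header cell, which gives the level of $q$ and says whether $q$ is accepting. For each input symbol $a$, the record then contains:

- a cell marked $a$;
- the instruction list $1^{q'_1}2^{q'_2}\cdots d^{q'_d}$, where $q'=\delta(q,a)$, padded with empty instructions to length $\lambda$;
- an end marker.

The records occupy $p_1=r^d(1+m(\lambda+2))=O(n^{1+1/d})$ cells.

There are two pebbles. Instruction $i$ means "advance pebble 1 to the next header of level at most $i$." If the digits after position $i$ are zero and digit $i$ is below $r-1$, this increases digit $i$ by one. Hence the list for $q'$ takes pebble 1 from cell 0 to the header of $q'$.

The automaton recognizes the beginning of a sweep by the unique header of level 0. At step 0 it copies the acceptance bit of that header to its output. It repeats the following block of sweeps, at the start of which pebble 1 marks the current DFA state.

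(1) In the first sweep, it pulls pebble 2 to the cell of pebble 1.

(2) At the first step of the second sweep, it stores the input symbol $a$ and pulls pebble 1 to cell 0. It then pulls pebble 2 to the first cell marked $a$ after that pebble's position.

(3) It performs rounds of two sweeps. In the first sweep of a round it advances pebble 2 by one cell and stores the symbol found there. In the second it executes that instruction. If the symbol is the end marker, it instead copies the acceptance bit under pebble 1 to its output, and the block ends with this sweep.

A block performs one transition of $M$ and takes exactly $\tau=(2\lambda+4)p$ steps. Block $j$ reads its input at step $(j-1)\tau+p$, when the input is $a_j$. □

## 3. *Register Machines*

Our second intermediate device computes with the discriminant function

$$h(x)=\frac1{1+\exp(H(1/2-x))},\qquad \varepsilon=h(0).$$

We allow complex arguments. This will let us deduce asymptotic stability from error bounds alone.

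LEMMA 3.1. *We have $h(1-x)=1-h(x)$. On the strip $|\operatorname{Im}x|\le1/H$, the function $h$ is holomorphic and satisfies*

$$|h(x)|\le\min\{1,e^{H(\operatorname{Re}x-1/2)}\},\qquad |1-h(x)|\le\min\{1,e^{H(1/2-\operatorname{Re}x)}\},\qquad |h'(x)|\le H.$$

PROOF. The identity is immediate. On the strip, $z=\exp(H(1/2-x))$ has positive real part, so $|1+z|\ge\max\{1,|z|\}$. This gives the first bound. The identity gives the second, and $h'=Hh(1-h)$ gives the third. □

*Definition* 3.2. A *register machine* has a finite control with an output bit, finitely many registers $x_i$ with initial values in $\{0,1/2\}$, and finitely many binary flags $b_j$, initially 0. Its *mode* is the triple $\mu=(c,b,a)$ of control state, flag vector, and input symbol. One step performs the simultaneous updates

$$c\leftarrow \operatorname{next}(\mu),\qquad x_i\leftarrow h(\varphi_{i,\mu}(x)),\qquad b_j\leftarrow[\operatorname{Re}\theta_j(x)>0].$$

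The functions $\varphi_{i,\mu}$ and the *tests* $\theta_j$ are affine forms with integer coefficients, independent of $H$. Square brackets denote truth values.

In a *run*, an arbitrary complex disturbance of modulus at most $e^{-9H}$ is added to each register, initially and after every step. A configuration is *safe* if

$$|x_i|\le2,\qquad |\operatorname{Im}x_i|\le H^{-2},\qquad |\operatorname{Re}\theta_j(x)|\ge1\qquad\text{for all }i,j.$$

For large $H$, Lemma 3.1 shows that a step from a safe configuration is well defined. A run is safe if all its configurations are safe.

## 4. *Second-Order Networks*

4.1. NETWORK MODEL. A *wiring* on $N$ neurons is an array $w_{ija}\in\{-1,0,1\}$. On input symbol $a$, the network of strength $H$ performs the update

$$S_i\leftarrow h\Big(\sum_j w_{ija}S_j\Big).\tag{1}$$

This is the second-order model of Omlin and Giles, with weights $Hw_{ija}$ and biases $-H/2$. The response neuron is $S_0$. The wiring is *self-exciting* if $w_{iia}=1$ for all $i$ and $a$.

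*Definition* 4.1.1. A network with a given initial state *implements $M$ with warm-up $T$, hold time $\tau$, and tolerance $\rho$* if the following holds for every string. Present $T$ arbitrary symbols, and then present each symbol of the string $\tau$ times. Add arbitrary disturbances of modulus less than $\rho$ to all neurons, initially and after every step. Then the final value of $S_0$ is within $1/4$ of 1 if $M$ accepts the string, and within $1/4$ of 0 otherwise.

This is stability in the sense of robustness to noise [Casey 1996]. Unlike the stability definition of Omlin and Giles, it does not require internal signals to be high or low. Sufficiently small changes of weights and biases act as disturbances, so an implementation persists on an open interval of values of $H$. The warm-up can be omitted if the state reached at its end is used as the initial state.

4.2. NETWORK CONSTRUCTION.

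LEMMA 4.2.1. *For every register machine there are a self-exciting wiring and an initial state in $\{0,1/2,1\}^N$ with the following property. Let $H$ be sufficiently large, let $\rho=e^{-10H}$, and suppose that all runs of the machine are safe. Then every network trajectory with complex disturbances of modulus less than $\rho$ corresponds to a run on the same input such that, at all times:*

(1) *the value of each register is the value of some neuron;*

(2) *one step later, $S_0$ is within $2\rho$ of the machine's present output bit;*

(3) *all neurons have modulus at most 2, and all arguments of $h$ in Eq. (1) lie in the strip of Lemma 3.1.*

PROOF. Add a parity bit to the control, so that the control state changes at every step. Also add a control state that is never entered and whose successor is the initial state. We regard the initial configuration as having been reached by one fixed mode of this extra state.

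*Units.* We first use units with integer weights. Suppose the configuration $(c,b,x)$ was reached by mode $\nu$. The units and their *nominal values* are

$$O=1,\qquad Y_\mu=[\mu=\nu],\qquad Z_{i,\mu}=[\mu=\nu]\,x_i,\qquad G_j=b_j.$$

There is also a response unit $S_0$. Its nominal value is the previous output bit, or 0 initially. The nominal values of the undisturbed initial configuration define the initial state.

Integer constants below stand for multiples of $O$. Put $\hat x_i=\sum_\mu Z_{i,\mu}$, and for each control state $c$ put $\hat c=\sum_{\operatorname{next}(\mu)=c}Y_\mu$. For a mode $\mu=(c,b,a)$ and current input $a'$, put

$$D_\mu=(1-\hat c)+\sum_{j:\,b_j=1}(1-G_j)+\sum_{j:\,b_j=0}G_j+[a'\ne a].$$

Second-order weights permit this dependence on $a'$. Nominally, $D_\mu$ is 0 for the current mode and a positive integer for every other mode. For a large integer $K$, use the updates

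$$O\leftarrow h(KO),\qquad Y_\mu\leftarrow h(K(1-2D_\mu)),\qquad G_j\leftarrow h(K\theta_j(\hat x)),$$

$$Z_{i,\mu}\leftarrow h(\varphi_{i,\mu}(\hat x)-KD_\mu),\qquad S_0\leftarrow h\Big(K\Big(2\sum_{c\text{ with output }1}\hat c-1\Big)\Big).$$

Now change the coefficient of each unit other than $O$ in its own argument to 1.

Call $Z_{i,\mu}$ *selected* if $\mu$ is the current mode. In that case $\mu\ne\nu$, so the unit has nominal value 0. Its nominal argument is therefore still $\varphi_{i,\mu}(x)$.

The units $Y_\mu$, $G_j$ and $S_0$ did not previously occur in their own arguments; for $Y_\mu$ this follows from the parity bit. Thus, in a safe configuration, the change alters every nominal argument by an amount bounded independently of $K$. Fix $K$ so large that every unit that is not selected has a nominal argument with real part at least 12 if its next nominal value is 1, and at most $-12$ if that value is 0.

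*Neurons.* Replace each unit by $J$ copies, where $J$ bounds the absolute values of all coefficients. For a coefficient $w$ between distinct units, give each copy of the target the weight $\operatorname{sign}(w)$ from the first $|w|$ copies of the source. Each copy of $O$ receives weight 1 from $K$ copies of $O$, including itself. Every other neuron receives weight 1 from itself and weight 0 from the other copies of its unit. The result is a self-exciting wiring independent of $H$. Its response neuron is the first copy of $S_0$.

*Errors.* Define $x_i$ to be the value of the first copy of $Z_{i,\nu}$. We claim that these values form a run, that all copies of $Z_{i,\nu}$ are within $6H\rho$ of $x_i$, and that all other neurons are within $2\rho$ of their nominal values. This holds initially.

Suppose it holds up to the present step. The configuration is safe by hypothesis. Every argument is within $O(H\rho)$ of its nominal value, whose imaginary part is $O(H^{-2})$. Hence Lemma 3.1 applies.

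A neuron that is not selected is mapped to within $e^{-11H}$ of its next nominal value. After the disturbance it is within $2\rho$ of that value.

The arguments of two copies of a selected unit differ only in their self-connections, and so by at most $4\rho$. Their new values differ by at most $4H\rho+2\rho\le6H\rho$. The first copy is within $O(H^2\rho)\le e^{-9H}$ of $h(\varphi_{i,\mu}(x))$, as a run requires. This proves the claim, and (1)–(3) follow. □

## 5. *Analysis*

5.1. OVERVIEW. It remains to simulate a rotating automaton by a register machine that depends on neither the tape nor its length.

The main task is to maintain a signal near $1/2$, which is a strongly repelling fixed point of $h$. Given a signal $1/2+\omega$, we iterate $h$ on the two values $1/2+\omega\pm\varepsilon$. For suitable $H$ they arrive near $3/4$ and $1/4$, so their difference is again near $1/2$. By symmetry this difference is an *even* function of $\omega$. The old error therefore enters only through its square, which outweighs the amplification if the error is small enough.

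The duration of this cycle is the tape length. The regenerated signal differs from $1/2$ by a tiny amount that depends on $H$, and we arrange for its digits to spell the tape. The same signal starts the timers that represent the pebbles.

Fix a rotating automaton. We may take its tape alphabet to be $\{1,\dots,s\}$ with $s\ge3$. Put $\kappa=s+2$. Constants in Sections 5.2–5.6 depend only on this automaton. Terms $o(1)$ refer to $p\to\infty$ and are uniform in the tape, the input, the disturbances, and time.

5.2. THE MACHINE. The machine starts at time $-1$, and its first step replaces every register $x$ by $h(x)$. From time 0 on it uses the following rules, in which $X$ abbreviates the form $\sum_{j=1}^s(-1)^{j+1}U_j$.

| register | initial value | update when the clock rings | update otherwise |
|---|---|---|---|
| $E$ | $0$ | $h(0)$ | $h(0)$ |
| $V$ | $1/2$ | $h(A-B)$ | $h(A-B)$ |
| $A$ | $1/2$ | $h(V+E)$ | $h(A)$ |
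| $B$ | $1/2$ | $h(V-E)$ | $h(B)$ |
| $R_1$ | $1/2$ | $h(V)$ | $h(R_1)$ |
| $R_i$, $i=2,3,4$ | $1/2$ | $h(R_{i-1})$ | $h(R_i)$ |
| $U_j$, $1\le j\le s$ | $0$ | $h(\kappa R_4-j)$ | $h(\kappa X-j)$ |

For each pebble there is also a register $P_i$ with initial value $1/2$. It is updated to $h(R_1+E)$ when it is *started*, and to $h(P_i)$ otherwise.

The registers $A$ and $P_i$ are called *timers*, and $A$ is the *clock*. Their tests are $16A-10$ and $16P_i-10$. By convention all timers *ring* at time 0. At a later time $t$, a timer rings if its flag is 1 and it was not started at time $t-1$. Every timer is started whenever it rings; for the clock, this means the update shown in the table.

There are $s$ further tests $4(\kappa X-j)$, $1\le j\le s$. The number of their flags that equal 1 is the *displayed symbol*.

Number the rings of the clock $0,1,2,\dots$. The control counts them up to 6. Before ring 5, it uses $U_j\leftarrow h(0)$ in place of the last row of the table. From ring 6 on, it performs one step of the rotating automaton at every step. It takes the displayed symbol as the tape symbol and regards pebble $i$ as present when $P_i$ rings. It pulls pebble $i$ by starting $P_i$.

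All these decisions depend only on the mode, so this is a register machine.

5.3. CHOICE OF THE WEIGHT STRENGTH. Superscripts on functions denote iteration. For a tape of length $p$, with indices taken modulo $p$, define

$$y_u=h^u(1/2+\varepsilon),\qquad v=h(2y_{p-1}-1),$$

$$f(x)=\sum_{j=1}^s(-1)^{j+1}h(\kappa x-j),\qquad \xi_u=f^u(h^{4p}(v)).$$

The numbers $y_u$, $v$ and $\xi_u$ are real and depend continuously on $H$. Let $I=[1/\kappa,1-1/\kappa]$. This interval is the union of the intervals $I_j=[j/\kappa,(j+1)/\kappa]$, $1\le j\le s$.

On $I_j$, the values $h(\kappa x-i)$ are within $\varepsilon$ of 1 for $i<j$ and within $\varepsilon$ of 0 for $i>j$. Hence, on $I_j$,

$$f(x)\ \text{ is within }s\varepsilon\text{ of }\ \begin{cases}h(\kappa x-j)&\text{for odd }j,\\ 1-h(\kappa x-j)&\text{for even }j.\end{cases}\tag{2}$$

LEMMA 5.3.1. *For every sufficiently large $p$ and every tape of length $p$, there is $H\in[p\ln p,\,4p\ln p]$ such that $\xi_u\in I_{\gamma_{u+1}}$ for $0\le u\le p+1$.*

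PROOF. Since $h(1/2+z)-1/2=\frac12\tanh(Hz/2)$, we have

$$\min\{Hz/8,\,3/8\}\le h(1/2+z)-1/2\le Hz/4\qquad(z\ge0).$$

At $H=p\ln p$ we have $H/8\ge p$ and $\varepsilon\ge p^{-p/2}/2$. Thus $y_{p-1}\ge7/8$ and $2y_{p-1}-1\ge3/4$. As $h$ maps $[3/4,1]$ into $[1-e^{-H/4},1]$, the point $\xi_0$ lies above $I$.

At $H=4p\ln p$ we have $0\le y_{p-1}-1/2\le(p\ln p)^{p-1}p^{-2p}\le1/8$. Thus $2y_{p-1}-1\in[0,1/4]$, and $\xi_0\le e^{-H/4}$ lies below $I$.

Suppose that $\xi_u$ lies on opposite sides of $I$ at the two ends of a closed interval of values of $H$. By continuity, some closed subinterval is mapped by $\xi_u$ into $I_{\gamma_{u+1}}$, with its ends mapped to the two ends of $I_{\gamma_{u+1}}$. By Eq. (2), $\xi_{u+1}$ is within $(s+1)\varepsilon$ of 0 at one end of this subinterval and within $(s+1)\varepsilon$ of 1 at the other. So the argument can be repeated. Any point of the last of the resulting $p+2$ nested intervals has the required property. □

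Fix such an $H$, and put $\Lambda=H^p$. Then $H=\Lambda^{o(1)}$, and $C^p=\Lambda^{o(1)}$ for every constant $C$. Also

$$e^{-9H}\le\Lambda^{-9+o(1)},\qquad \Lambda\ge e^{H/4}.\tag{3}$$

LEMMA 5.3.2. *For this choice of $H$:*

(1) $|v-1/2|\le\Lambda^{-4+o(1)}$;

(2) $y_u=1/2+o(1)$ *for* $u\le p-2$, *while* $y_{p-1}=3/4+o(1)$ *and* $y_p=1-o(1)$;

(3) $\kappa\xi_u=\gamma_{u+1}+1/2+o(1)$ *for* $0\le u\le p$.

PROOF. The inverse of $h$ fixes $1/2$. On $I$ its derivative is $1/(Hx(1-x))\le2\kappa/H$. It therefore maps $I$ into itself and multiplies distances from $1/2$ by at most $2\kappa/H$.

Since $h^{4p}(v)=\xi_0\in I$, we obtain $|v-1/2|\le(2\kappa/H)^{4p}$, which is (1). One more application of the inverse gives $2y_{p-1}-1=1/2+o(1)$. Hence $y_{p-1}=3/4+o(1)$, and this point lies in $I$ because $\kappa\ge5$. Applying $h$ and the iterates of its inverse gives the rest of (2).

Finally, $f(\xi_u)\in I$ for $u\le p$. By Eq. (2), $h(\kappa\xi_u-\gamma_{u+1})$ is bounded away from 0 and 1. Its argument is therefore $1/2+O(1/H)$. □

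5.4. GROWTH AND REMOVAL OF ERRORS. A *computation* is a sequence of steps, each of which applies prescribed update rules of the machine to the values produced by the preceding step.

LEMMA 5.4.1. *Let $\ell$ and $\alpha\le8$ be positive constants. Consider two computations with the same rules, at most $\ell p$ steps, and disturbances of modulus at most $\Lambda^{-8}$. Suppose their starting values differ by at most $\Lambda^{-\alpha}$. As long as the values fed to the updates have imaginary parts of modulus at most $H^{-2}$, the computations differ by at most $\Lambda^{\ell-\alpha+o(1)}$. The condition on imaginary parts holds automatically if one computation is real and $\ell<\alpha$.*

PROOF. By Lemma 3.1, each update is $CH$-Lipschitz on the convex set where all $|\operatorname{Im}x_i|\le H^{-2}$, for a constant $C$. After $t\le\ell p$ steps the difference is at most $(CH+2)^t\Lambda^{-\alpha}\le\Lambda^{\ell-\alpha+o(1)}$. If $\ell<\alpha$, this is below $H^{-2}$, and the last assertion follows by induction on $t$. □

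By Eq. (3), the disturbances in a run are small enough for this lemma. The next lemma prevents errors from accumulating.

LEMMA 5.4.2. *Suppose the clock rings at time $t$ and does not ring at times $t+1,\dots,t+p-2$. Suppose that $|V-1/2|\le\Lambda^{-3.9}$ and $|E-\varepsilon|\le\Lambda^{-8}$ at time $t$. Then at time $t+p$,*

$$|V-v|\le\Lambda^{-5.5}\qquad\text{and}\qquad|V-1/2|\le\Lambda^{-3.9}.$$

PROOF. Without disturbances, and starting from $V=1/2+\omega$ and $E=\varepsilon$, the value of $V$ at time $t+p$ is

$$\Phi(\omega)=h\big(h^{p-1}(1/2+\omega+\varepsilon)-h^{p-1}(1/2+\omega-\varepsilon)\big).$$

Compare this computation with the real one for $\omega=0$. Lemmas 5.4.1 and 3.1 show that $\Phi$ is holomorphic, with $|\Phi|\le1$, on the disc $|\omega|<\Lambda^{-1.05}$.

The identity $h^{p-1}(1-x)=1-h^{p-1}(x)$ gives $\Phi(0)=v$ and $\Phi(-\omega)=\Phi(\omega)$. Thus $\Phi-v$ vanishes to order at least two at 0. The Schwarz lemma yields

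$$|\Phi(\omega)-v|\le2\Lambda^{2.1}|\omega|^2\le2\Lambda^{-5.7}\qquad\text{for }|\omega|\le\Lambda^{-3.9}.$$

For such $\omega$, both the disturbed and the undisturbed computation satisfy the condition on imaginary parts, again by comparison with the real one. By Lemma 5.4.1 with $\alpha=8$, they differ from each other by at most $\Lambda^{-7+o(1)}$. This proves the first inequality. The second follows from it and Lemma 5.3.2(1). □

5.5. WORST CASE ANALYSIS.

LEMMA 5.5.1. *Let $p$ be sufficiently large, and choose $H$ as in Lemma 5.3.1. Then every run is safe and satisfies $|R_1-1/2|\le\Lambda^{-2.8}$ at all times. At time $6p+u$ the machine performs step $u$ of the rotating automaton on the given tape.*

PROOF. We prove by induction on time that the run is safe, and that after time 0 a timer rings exactly when its most recent start was $p$ steps earlier. In particular, the clock rings at the multiples of $p$.

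At times $-1$ and 0, all registers are within $\Lambda^{-8}$ of their undisturbed values. The timers are near $1/2$ and $X$ is near 0, so these configurations are safe. Suppose that all earlier configurations were safe and all earlier rings occurred as claimed. Then the following estimates hold up to the present time.

(a) *The regenerated signal.* From time 0 on, $|E-\varepsilon|\le\Lambda^{-8}$. Repeated use of Lemma 5.4.2 gives $|V-1/2|\le\Lambda^{-3.9}$ at every time $jp$. For $j\ge1$ it also gives $|V-v|\le\Lambda^{-5.5}$.

(b) *The clock.* At time $jp+u$, with $1\le u\le p$, the registers $A$ and $B$ are within $\Lambda^{-2.8}$ of $y_u$ and $1-y_u$. This follows from (a) and Lemma 5.4.1. Consequently $V$ is always within $\Lambda^{-2}$ of a point of $[0,1]$.

(c) *The registers $R_i$.* Up to time $ip$, the value of $R_i$ results from at most $4p$ disturbed applications of $h$ to a value within $\Lambda^{-8}$ of $1/2$. It is therefore within $\Lambda^{-3}$ of $1/2$.

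At any later time, it results from $u$ such applications to the value of $V$ at some time $jp$, where $j\ge1$ and $(i-1)p<u\le ip$. By (a), it is within $\Lambda^{-1.4}$ of $h^u(v)$. For $R_1$ we have $u\le p$, and comparison with the constant sequence $1/2$ gives $|R_1-1/2|\le\Lambda^{-2.8}$.

(d) *The pebble timers.* A timer $P_i$ is started from values of $R_1$ and $E$ within $\Lambda^{-2.8}$ of $1/2$ and $\varepsilon$. If its most recent start was $u\le p$ steps earlier, it is within $\Lambda^{-1.7}$ of $y_u$.

(e) *The tape.* Up to time $5p$, every $U_j$ is within $\Lambda^{-8}$ of 0 or $\varepsilon$. Now consider a time $jp+u$ with $j\ge5$ and $1\le u\le p$. The values of $U_1,\dots,U_s$ result from the value of $V$ at time $(j-4)p$ by a computation of $4p+u\le5p$ steps. The first $4p$ steps pass through $R_1,\dots,R_4$.

The same computation, started from $v$ and undisturbed, is real and gives $X=\xi_u$. By (a) and Lemma 5.4.1, the registers $U_1,\dots,U_s$ and the form $X$ are within $\Lambda^{-0.4}$ of their values in that computation.

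Thus every register is within $\Lambda^{-0.4}<H^{-2}$ of a point of $[0,1]$. By (b), (d) and Lemma 5.3.2(2), the test of a timer $u$ steps after its most recent start has the value

$$-2+o(1)\quad(u\le p-2),\qquad 2+o(1)\quad(u=p-1),\qquad 6+o(1)\quad(u=p).$$

By (e) and Lemma 5.3.2(3), the remaining tests have real parts of modulus at least $2-o(1)$. Hence the present configuration is safe.

A flag records its test one step later, and a timer's flag is ignored immediately after a start. So a timer next rings exactly $p$ steps after it is started, unless it is started again before then. This completes the induction.

By (e) and Lemma 5.3.2(3), the displayed symbol at every time $t\ge5p+2$ is $\gamma_{t\bmod p}$. Every timer is restarted when it rings, so $P_i$ rings at time $t>0$ exactly when its most recent start is congruent to $t$ modulo $p$. That residue is 0 until the pebble is first pulled, and each pull sets it to the current cell. The timers therefore represent the pebbles correctly. The simulation begins with ring 6, at time $6p$. □

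5.6. NETWORK STABILITY.

PROPOSITION 5.6.1. *For every rotating automaton there are a self-exciting wiring, an initial state in $\{0,1/2,1\}^N$, and a constant $p_0$ with the following property. Suppose a tape of length $p\ge p_0$ encodes $M$ with hold time $\tau$. Then, for some $H\in[p\ln p,4p\ln p]$, the network implements $M$ with warm-up $6p+3$, hold time $\tau$, and tolerance $e^{-10H}$.*

PROOF. Apply Lemma 4.2.1 to the machine of Section 5.2. Its runs are safe by Lemma 5.5.1. The warm-up consists of steps $-1,\dots,6p+1$, so the string begins at step 2 of the rotating automaton. A string of length $\ell$ ends at time $6p+\ell\tau+2$. At that time $S_0$ is within $2e^{-10H}$ of the rotating automaton's output at its own time $\ell\tau+1$. This is the correct classification. □

THEOREM 5.6.2. *There are an absolute constant $N$, a self-exciting wiring on $N$ neurons, and an initial state in $\{0,1/2,1\}^N$ with the following property. Every DFA with $n\ge2$ states over a one-letter alphabet is implemented, for some $H=O(n\log n)$, with warm-up $O(n)$, hold time 1, and tolerance $e^{-10H}$. With longer warm-ups, it is also implemented for an unbounded set of values of $H$.*

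PROOF. Combine Lemma 2.2 with Proposition 5.6.1. The cycle length is at most $n$, so the least admissible $p\ge p_0$ is $O(n)$. Arbitrarily large $p$ are also admissible. □

THEOREM 5.6.3. *For every alphabet size $m$ and every $\eta>0$, there are a self-exciting wiring on $N=N(m,\eta)$ neurons and an initial state in $\{0,1/2,1\}^N$ with the following property. Every DFA with $n$ states and $m$ input symbols is implemented, for some $H=O(n^{1+\eta})$, with warm-up and hold time $O(n^{1+\eta})$ and tolerance $e^{-10H}$. With longer warm-ups and hold times, it is also implemented for an unbounded set of values of $H$.*

PROOF. Combine Lemma 2.3, for $d=\lceil2/\eta\rceil$, with Proposition 5.6.1. For $p=\max\{p_0,p_1\}=O(n^{1+1/d})$, both $H$ and the hold time are $O(n^{1+2/d})$. Every larger $p$ is also admissible. □

5.7. STABLE ORBITS THAT DO NOT SATURATE. For a one-letter alphabet, Eq. (1) is an autonomous first-order network with gain $H$. Write $\Psi$ for its state map. We use the following fixed point theorem.

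THEOREM 5.7.1 [EARLE AND HAMILTON 1970]. *Let $\Omega\subset\mathbb C^N$ be nonempty, bounded, open and connected. Suppose a holomorphic map sends $\Omega$ into a subset at positive distance from the complement of $\Omega$. Then the map has a unique fixed point in $\Omega$, and its iterates converge to that point from every point of $\Omega$.*

THEOREM 5.7.2. *There is a fixed autonomous network, with weights in $\{-H,0,+H\}$, all self-connections $+H$, and all biases $-H/2$, that has the following property. For every periodic binary sequence there are arbitrarily large $H$ at which the network has an asymptotically stable periodic orbit such that:*

(1) *the response neuron, rounded to 0 or 1, produces the given sequence;*

(2) *at every point of the orbit, some neuron is within $e^{-H/2}$ of $1/2$.*

PROOF. Take the network of Theorem 5.6.2, with $H$ chosen for a cyclic DFA that produces the sequence. Put $\rho=e^{-10H}$. Let $\Omega$ be the set of all states on trajectories with complex disturbances of modulus less than $\rho$.

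In the maximum norm, $\Omega$ is the union of the open $\rho$-balls centered at the initial state and at the points of $\Psi(\Omega)$. Hence it is open. By Lemma 4.2.1(3), it is bounded and $\Psi$ is holomorphic on it.

Only finitely many components of $\Omega$ can contain a $\rho$-ball. The undisturbed trajectory therefore visits some component $\Omega'$ twice, say $q\ge1$ steps apart. By connectedness, $\Psi^q(\Omega')\subset\Omega'$. The $\rho$-ball around each point of $\Psi^q(\Omega')$ lies in $\Omega$, and hence in $\Omega'$.

By Theorem 5.7.1, the iterates of $\Psi^q$ converge on $\Omega'$ to a fixed point. This point is real, because the undisturbed trajectory is real. The iterates are uniformly bounded, so by Montel's theorem they converge locally uniformly. Their derivatives at the fixed point therefore tend to zero. All eigenvalues of the Jacobian of $\Psi^q$ there have modulus less than 1, and the periodic orbit is asymptotically stable.

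The undisturbed trajectory converges to this orbit, which gives (1). By Lemmas 4.2.1(1) and 5.5.1 and Eq. (3), every state of that trajectory has a coordinate within $\Lambda^{-2.8}\le e^{-H/2}$ of $1/2$. This condition passes to limits, which gives (2). □

Thus the fixed point theorem of Hirsch [1994] for self-exciting networks does not extend to periodic orbits. The failure is not caused by a tie at a corner of the state cube: at every corner, every neuron's net input has absolute value at least $H/2$.

5.8. LOWER BOUNDS. Our networks use initial values $1/2$, and for $m\ge2$ they read their input slowly. Neither feature can simply be removed. The first statement below is the usual saturation argument [Omlin and Giles 1996; Šíma 1997].

PROPOSITION 5.8.1. *Suppose a wiring on $N$ neurons has strength $H\ge4\ln(4N)$ and starts within $1/(4N)$ of a point of $\{0,1\}^N$. Then its undisturbed trajectory stays within $1/(4N)$ of that of the corresponding hard-limiting network. Whatever the warm-up and hold time, any DFA it implements is equivalent to one with at most $2^N$ states.*

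PROOF. By induction, each argument of $h$ is within $1/4$ of the integer argument in the hard-limiting network. The next error is therefore at most $e^{-H/4}\le1/(4N)$. The hard-limiting network has $2^N$ states. □

The second statement is proved by a standard covering argument. It allows all weights and the initial state to depend on the DFA.

THEOREM 5.8.2. *Let $n\ge4$ and $W\ge2$. Suppose every $n$-state DFA over two symbols is implemented, with hold time at most $\tau$, by some second-order network of $N$ logistic neurons. Allow arbitrary real weights and biases in $[-W,W]$, any initial state in $[0,1]^N$, and any warm-up. Then*

$$\tau N^2\ \ge\ \frac{n}{100\,\log_2n\,\log_2(NW)}.$$

PROOF. Let $\ell=\lfloor\log_2n\rfloor-1$. Every subset of $\{0,1\}^\ell$ is accepted by a DFA with at most $n$ states, consisting of a binary tree and a rejecting sink. For each subset choose a network. Record its weights, its biases, and its state after one undisturbed warm-up. These are at most $4N^2$ numbers in $[-W,W]$.

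Put $\beta=(NW)^{-\tau\ell}/4$. Suppose two networks have the same hold time and their recorded numbers differ by at most $\beta$. On a common input, the maximum distance $\Delta_t$ between their states $t$ steps after the warm-up satisfies

$$\Delta_0\le\beta,\qquad \Delta_{t+1}\le\tfrac14\big(NW\Delta_t+(N+1)\beta\big).$$

Hence $\Delta_t\le(NW)^t\beta\le1/4$ for $t\le\tau\ell$. Opposite classifications require responses at least $1/2$ apart, so the two networks accept the same subset.

The interval $[-W,W]$ is covered by $\lceil2W/\beta\rceil\le(NW)^{6\tau\ell}$ intervals of length $\beta$. Therefore

$$2^{2^\ell}\le\tau\,(NW)^{24N^2\tau\ell}\le(NW)^{25N^2\tau\ell}.$$

Taking logarithms and using $2^\ell>n/4$ proves the theorem. □

For constant $N$ and polynomially bounded weights, the hold time is thus $\Omega(n/\log^2n)$ in the worst case. Theorem 5.6.3 achieves $O(n^{1+\eta})$ under these conditions. In this regime, the freedom to choose every weight gives no better exponent than the freedom to choose $H$ alone.

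5.9. COMPARISON WITH OTHER METHODS. Table I compares the encodings for a fixed input alphabet. Since our wirings are fixed, their fan-in, fan-out, and number of weights are also independent of $n$.

Table I. Resources Used to Implement an Arbitrary DFA with $n$ States

| method | discriminant | neurons | weights | steps per symbol | DFA is stored in |
|---|---|---|---|---|---|
| Indyk [1995]; Horne and Hush [1996] | hard | $O(\sqrt n)$ | unrestricted | $O(1)$ | the weights |
| Omlin and Giles [1996] | sigmoid | $n+1$ | $0,\pm H$ | 1 | the wiring |
| Theorem 5.6.2 ($m=1$) | sigmoid | $O(1)$ | $0,\pm H$ | 1, after warm-up | $H$ |
| Theorem 5.6.3 | sigmoid | $O(1)$ | $0,\pm H$ | $O(n^{1+\eta})$, after warm-up | $H$ |

The price of constant size is precision. Some loss is unavoidable, since a fixed number of neurons at a fixed noise level can distinguish only boundedly many states [Casey 1996; Maass and Orponen 1998]. Our tolerance is exponentially small in $H$, and we have not tried to reduce the large constants $N$ and $p_0$.

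5.10. OPEN PROBLEMS. We do not know whether a fixed wiring can implement all DFAs with a tolerance that is only polynomially small in $n$. The factor $n^\eta$ in the hold time might be replaceable by a power of $\log n$. Finally, we obtain unsaturated stable orbits only in narrow intervals of $H$. Can a wiring with biases $-H/2$ have such orbits for *all* sufficiently large $H$?

## 6. *Conclusion*

The weight strength of the Omlin–Giles model can carry an entire automaton. If initial values $1/2$ and a warm-up are allowed, then no lower bound that grows with $n$ holds for the number of neurons in noise-tolerant implementations of one-letter DFAs, even with their weight alphabet and bounded fan-out. The same is true for every fixed alphabet when symbols are held for $O(n^{1+\eta})$ steps, and for two or more symbols and polynomially bounded weights the exponent cannot be taken below 1. These implementations are possible because stability at high gain does not imply saturation in discrete time, even when every neuron excites itself.

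## REFERENCES

ALON, N., DEWDNEY, A. K., AND OTT, T. J. 1991. Efficient simulation of finite automata by neural nets. *JACM 38*, 2, 495–514.

CARRASCO, R. C., FORCADA, M. L., VALDÉS-MUÑOZ, M. Á., AND ÑECO, R. P. 2000. Stable encoding of finite-state machines in discrete-time recurrent neural nets with sigmoid units. *Neural Comput. 12*, 9, 2129–2174.

CASEY, M. 1996. The dynamics of discrete-time computation, with application to recurrent neural networks and finite state machine extraction. *Neural Comput. 8*, 6, 1135–1178.

EARLE, C. J., AND HAMILTON, R. S. 1970. A fixed point theorem for holomorphic mappings. In *Global Analysis*, Proc. Sympos. Pure Math., vol. 16. AMS, Providence, R.I., pp. 61–65.

HIRSCH, M. W. 1989. Convergent activation dynamics in continuous time networks. *Neural Netw. 2*, 5.

HIRSCH, M. W. 1994. Saturation at high gain in discrete time recurrent networks. *Neural Netw. 7*, 3, 449–453.

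HORNE, B. G., AND HUSH, D. R. 1996. Bounds on the complexity of recurrent neural network implementations of finite state machines. *Neural Netw. 9*, 2, 243–252.

INDYK, P. 1995. Optimal simulation of automata by neural nets. In *Proceedings of STACS 95*, Lecture Notes in Computer Science, vol. 900. Springer, Berlin, pp. 337–348.

KILIAN, J., AND SIEGELMANN, H. T. 1996. The dynamic universality of sigmoidal neural networks. *Inf. Comput. 128*, 1, 48–56.

KOIRAN, P., AND SONTAG, E. D. 1998. Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Appl. Math. 86*, 1, 63–79.

MAASS, W., AND ORPONEN, P. 1998. On the effect of analog noise in discrete-time analog computations. *Neural Comput. 10*, 5, 1071–1095.

METROPOLIS, N., STEIN, M. L., AND STEIN, P. R. 1973. On finite limit sets for transformations on the unit interval. *J. Combin. Theory Ser. A 15*, 25–44.

OMLIN, C. W., AND GILES, C. L. 1996. Constructing deterministic finite-state automata in recurrent neural networks. *JACM 43*, 6, 937–972.

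SIEGELMANN, H. T., AND SONTAG, E. D. 1994. Analog computation via neural networks. *Theoret. Comput. Sci. 131*, 2, 331–360.

SIEGELMANN, H. T., AND SONTAG, E. D. 1995. On the computational power of neural nets. *J. Comput. Syst. Sci. 50*, 1, 132–150.

ŠÍMA, J. 1997. Analog stable simulation of discrete neural networks. *Neural Netw. World 7*, 679–686.

TIŇO, P., HORNE, B. G., AND GILES, C. L. 2001. Attractive periodic sets in discrete-time recurrent networks (with emphasis on fixed-point stability and bifurcations in two-neuron networks). *Neural Comput. 13*, 6, 1379–1414.

WANG, X. 1991. Period-doublings to chaos in a simple neural network: An analytical proof. *Complex Syst. 5*, 425–441.
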